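# How far must a robot travel to find all global maxima? A cube-root law for deterministic path-aware optimization in three dimensions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Global optimization; Source seeking; Competitive analysis; Mobile robots

## Abstract

A mobile robot must pass within distance ε of every global maximum of an unknown function on a convex region, and stop once its measurements prove that it has done so. Measurements are exact, and the only cost is the distance traveled. A Lipschitz constant is known, and the function may attain it. This paper compares the robot with an informed one, which knows the function and takes the shortest path that yields such a proof. In the plane, a simple method travels $O(\log(1/\varepsilon))$ times as far as the informed robot. In three dimensions, where the informed robot is required to keep a safety margin ε, the best ratio for a deterministic method is $\varepsilon^{-1/3}$ up to logarithmic factors. Both the upper and the lower bound hold on every convex body. The method that attains this ratio is not computationally efficient. Randomized methods cannot achieve a ratio of order below $\varepsilon^{-1/4}$.

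## 1. Introduction

A robot that searches for the densest patch of seabed litter, or for the strongest concentration of a pollutant, spends most of its time and energy on moving. Sântejudean et al. [1] study this task under the name *path-aware global optimization*. They assume only that the objective is Lipschitz continuous, and ask the robot to reach all global maxima as quickly as possible. Their rate for the FTW method counts samples and absorbs travel into a constant. The distance covered before stopping is their main experimental criterion, but it is not analyzed.

Two questions follow: (i) how much farther must a robot travel because it does not know the objective; and (ii) which method achieves this minimum? They are delicate when the objective attains its Lipschitz constant, as the benchmark function of [1] does. One distant sample can then rule out points that are almost optimal, so the informed robot may never approach the regions that optimistic methods refine.

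This paper compares the distance traveled with that of the informed robot, function by function, on convex regions.

- In the plane, the ratio is $O(\log(1/\varepsilon))$ for a breadth-first optimistic method. In three dimensions the same method guarantees $O(1/\varepsilon)$ (Theorem 1).
- In three dimensions, a new deterministic method has ratio $O(\varepsilon^{-1/3}\log^7(1/\varepsilon))$ against an informed robot that keeps margin ε (Theorem 2).
- Against the same informed robot, every deterministic method has ratio $\Omega(\varepsilon^{-1/3}/\log(1/\varepsilon))$ and every randomized method has ratio $\Omega(\varepsilon^{-1/4})$, on every three-dimensional convex body (Theorem 3).

The exponent 1/3 comes from a dichotomy. Consider the paths that the informed robot might be following, given the data so far. If they rule out a typical point from directions that agree within an angle θ, a tube around one of them can be scanned at relative cost $\sqrt{\theta/\varepsilon}$. If the directions differ by about θ, the unresolved points must lie near curves of relative length $1/\theta$, which the robot can follow. The two costs meet at $\theta=\varepsilon^{1/3}$.

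*Related work*

The sawtooth bound is due to Piyavskii and Shubert [2,3]. On an interval, their method needs at most $4n_B+1$ evaluations, where $n_B$ is the number needed by the best possible algorithm [4]. In higher dimensions, the standard rates use the near-optimality dimension [5]. Bachoc et al. [6] and Zhao [7] characterize the number of evaluations needed to certify the maximum when the Lipschitz constant is strictly overestimated. Bouttier et al. [8] record the case of an attained constant as open beyond dimension one. All of these works count evaluations rather than distance.

Movement costs have been studied for bandits [9] and for Bayesian optimization [10], in terms of cumulative regret. Visiting batches of samples along short tours, as in [10], is also used here. Explorable heap selection [11] measures the travel of branch-and-bound in an abstract tree, where a distant sample cannot replace a nearby one.

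Several ideas in the proofs are borrowed. The alternative between progress and information gain is in the spirit of [12], and the entropy inequality is a form of Csiszár's [13]. Lemma 1 uses Minty's parametrization of monotone relations [14]. It is a quantitative relative of Zajíček's theorem that the singular points of a convex function lie on Lipschitz surfaces [15].

Section 2 defines the problem and Section 3 presents the methods, which are analyzed in Sections 4 and 5. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Background and preliminaries

### 2.1. Certificates and the informed robot

Let $X\subset\mathbb R^n$ be compact and convex, with $n\in\{2,3\}$. Let $f:X\to\mathbb R$ have maximum $f^*$.

**Assumption 1 (Smoothness).** $|f(x)-f(y)|\le M\|x-y\|$ for all $x,y\in X$, with $M$ known and $\|\cdot\|$ the Euclidean norm.

**Assumption 2 (Motion and sensing).** The robot starts at $x_1$, knows its position, and can follow any segment in $X$. It measures $f$ exactly at finitely many positions of its choice, including $x_1$. Its cost is the length of its path.

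A bound on the step length, as in [1], only adds intermediate samples and does not change this cost. Units are chosen so that $M=1$ and $\operatorname{diam}X=1$. The accuracy $\varepsilon\in(0,1/4]$ is fixed. For a sample set $S$, write
$$B_S(x)=\min_{y\in S}\,[f(y)+\|x-y\|]\ge f(x),\qquad f_S^*=\max_{y\in S}f(y).$$

**Definition 1.** $S$ is a *certificate with margin* $\delta\ge0$ if every $x\in X$ satisfies
$$\operatorname{dist}(x,S)\le\varepsilon\quad\text{or}\quad B_S(x)<f_S^*-\delta .$$
The *informed cost* $L_\delta(f)$ is $\operatorname{diam}X$ plus the infimal length of a polygonal path from $x_1$ whose vertices form such a certificate.

A certificate with margin δ proves that the robot has come within ε of every δ-optimal point. Margin 0 is exactly what is needed to prove this for all global maxima. Indeed, if $B_S(x)\ge f_S^*$, then $\min\{B_S,f_S^*\}$ is a 1-Lipschitz function that fits the data and is maximal at $x$. A *method* must stop, on every admissible $f$, with a certificate of margin at least 0.

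### 2.2. Geometric facts

The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. The letter $c$ denotes a fixed, sufficiently small absolute constant. A *tour* of a finite set is a closed polygonal path through its points. Tours of subsets of $X$ stay in $X$.

- **(T1)** Any $N$ points in a planar square of side $t$ have a tour of length $O(t\sqrt N)$ [16].
- **(T2)** Let Γ be a path of length at most $L$, where $L\ge1$, and let $t\lesssim1$. The points within $O(t)$ of Γ lie in $O(L/t)$ grid cubes of side $t$. Tours inside these cubes can be merged into one, by following Γ, at an extra cost $O(L)$.

The inequality $\|a+v\|\le\|a\|+v\cdot a/\|a\|+\|v\|^2/(2\|a\|)$ has two consequences. First, if $x$ lies on the segment $[p,s]$ at distance at least $t$ from both ends, then
$$\|y-p\|+\|y-s\|\le\|p-s\|+\|y-x\|^2/t. \tag{1}$$
Second, let $\|s-p\|\ge\rho$, and let ν be the unit vector from $p$ towards $s$. If $\|s-\tilde p\|\ge\|s-p\|-\sigma$, then
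$$(\tilde p-p)\cdot\nu\le\sigma+\|\tilde p-p\|^2/(2\rho). \tag{2}$$

Now let $F$ have diameter at most $c\rho$. Suppose each $p\in F$ has a unit vector $\nu(p)$, within $c$ of a fixed unit vector $\nu_*$, that satisfies (2) for all $\tilde p\in F$. Applying (2) at both points gives
$$|(\tilde p-p)\cdot\nu_*|\le\sigma+2c\|\tilde p-p\|\qquad(p,\tilde p\in F). \tag{3}$$
The orthogonal projection onto $\nu_*^\perp$ is denoted by Π.

## 3. The SWEEP and NEEDLE algorithms

SWEEP is a breadth-first version of optimistic optimization.

**Algorithm 1 (SWEEP).** For $\delta=1,\frac12,\frac14,\dots$:

1. Choose a maximal δ-separated subset $Z$ of $\{x\in X: B_S(x)\ge f_S^*\}$.
2. Sample $Z$ along a tour at most twice as long as the shortest one.
3. Stop if $\delta\le\varepsilon$.

NEEDLE, defined for $n=3$, also samples at poor positions, where one measurement can exclude a large region. Put $\gamma=\varepsilon/18$, and let the grid $X_g$ be a maximal γ-separated subset of $X$. The main subroutine tries to show that $f$ is below a given level ℓ at all unsampled grid points.

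A *ball* is a pair $q=(s,R)$ with $s\in X_g$ and $R\in\gamma\mathbb Z\cap(0,3]$. It stands for the conjecture $f(s)+R\le\ell$. A sample $y$ *refutes* it if $f(y)-\|y-s\|+R>\ell$. The *depth* of a point $p$ in $q$ is $R-\|p-s\|$. The *needle* of $p$ and $q$ is the ellipsoid
$$E(p,q)=\{y:\|y-p\|+\|y-s\|\le R\}.$$
Directly from these definitions:

**(N)** After a sample in $E(p,q)$, either $B_S(p)\le\ell$ or $q$ is refuted.

A *plan* $H$ is a polygonal path Γ with vertices in $X_g$, consecutive ones being distinct, together with a set of balls centered at its vertices. Every grid point must have depth at least γ in one of these balls or lie within $2\varepsilon$ of Γ. The *label* $q_H(p)$ is the ball of $H$ in which $p$ is deepest, with ties broken by a fixed rule. If no ball gives depth at least γ, the label is ⊥. A set $Y$ *serves* the pair $(p,H)$ if $p\in Y$, or if the label is a ball and $Y$ meets $E(p,q_H(p))$.

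**Subroutine COVER$(\ell,L)$.** Let $U=X_g$, and let $\mathcal H$ be the finite set of plans of length at most $L$. While both are nonempty:

1. Choose a distribution π on $\mathcal H$ that maximizes $\sum_{p\in U}\operatorname{Ent}(q_H(p))$, where $H\sim\pi$ and Ent is Shannon entropy in nats.
2. Sample, along its tour, the set $Y$ that Lemma 2 below provides for $U$ and π.
3. Delete from $U$ the points that have been sampled or have $B_S\le\ell$. Delete from $\mathcal H$ the plans that contain a refuted ball.

The call *succeeds* if it ends with $U=\emptyset$.

**Algorithm 2 (NEEDLE).** Levels are taken in $f(x_1)-\varepsilon+\gamma\mathbb Z$. For $L=1,2,4,\dots$:

1. Let $\ell^-=f(x_1)-\varepsilon$, and let $\ell^+$ be the smallest level that is at least $f(x_1)+1$.
2. While $\ell^+-\ell^->\gamma$, run COVER$(\ell,L)$ at a middle level ℓ. Set $\ell^+=\ell$ if it succeeds, and $\ell^-=\ell$ otherwise.
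3. Stop if $\ell^++\gamma<f_S^*-\varepsilon/2$.

## 4. Travel guarantee for SWEEP

**Theorem 1 (Travel of SWEEP).** *Under Assumptions 1 and 2, SWEEP stops with a certificate of margin 0. Its path has length $O(L_0(f)\log(1/\varepsilon))$ for $n=2$, and $O(L_0(f)/\varepsilon)$ for $n=3$.*

**Proof.** The set $\{B_S\ge f_S^*\}$ shrinks with time and contains all maximizers. After stage δ it lies within δ of $S$, so the final samples form a certificate. At the end of stage δ we also have $f_S^*\ge f^*-\delta$, and $f\ge B_S-2\delta\ge f^*-3\delta$ on this set. Writing $r=f^*-f$, it follows that $r\le6\delta$ on the set $Z$ of stage δ. This is trivially true at the first stage as well.

It suffices to find a tour of $Z$ of length $O(L_0\delta^{2-n})$, and then to sum over the stages, all of which have $\delta>\varepsilon/2$. Fix a path Γ of length $|\Gamma|\le L_0$ whose vertex set $S^\circ$ is a certificate. By (T2), the points of $Z$ within $20\delta$ of Γ have a tour of length $O(L_0)$.

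Every other $p\in Z$ has some $s\in S^\circ$ with $20\delta<\|p-s\|<r(s)$. Let ρ be the power of two with $\rho\le\|p-s\|<2\rho$. As $r$ is 1-Lipschitz, $r(s)\in[\rho,3\rho]$ and
$$\|\tilde p-s\|\ge r(s)-6\delta>\|p-s\|-6\delta\qquad(\tilde p\in Z).$$
Thus (2) holds with $\sigma=6\delta$.

Group these points by ρ, by the grid cube of diameter $c\rho$ that contains $p$, and by the direction towards $s$ up to error $c$. Within a group, (3) gives $\|\tilde p-p\|\lesssim\|\Pi(\tilde p-p)\|+\delta$. A group therefore has $O((\rho/\delta)^{n-1})$ points. Following a shortest tour of their projections costs $O(\rho(\rho/\delta)^{n-2})$, by (T1) when $n=3$. Attaching this tour to Γ costs $O(\rho)$.

Let $N_\rho$ be the size of a maximal $(\rho/2)$-separated subset of $\{s\in S^\circ:r(s)\in[\rho,3\rho]\}$. There are $O(N_\rho)$ groups at scale ρ, so it remains to show that $\sum_{\rho\le1}\rho N_\rho\lesssim L_0$.

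Scales with $|\Gamma|<2\rho/5$ have $N_\rho\le1$ and contribute at most 2. At any other scale, each of the $N_\rho$ points is an endpoint of an arc of Γ of length $\rho/5$. These arcs are disjoint, and $r\in[\rho/2,4\rho]$ on them. Each part of Γ is therefore used by $O(1)$ scales, and these scales contribute $O(|\Gamma|)$. □

## 5. Travel rate of NEEDLE

Throughout this section $n=3$. The first lemma says that points touched from two different directions lie near short curves.

**Lemma 1.** *There is an absolute constant $C_1\ge1$ with the following property. Let $C_1\sqrt{\sigma/\rho}\le\theta\le1$, and let $F$ be a finite set of diameter at most $c\rho$. Suppose each $p\in F$ has unit vectors $\nu(p),\nu'(p)$ within $c$ of $\nu_*$, both satisfying (2) for all $\tilde p\in F$, with*
$$\theta/2<\|\nu(p)-\nu'(p)\|\le\theta .$$
*Put $r=\sigma/(9\theta)$ and $t=r/\theta$. Then there is $F'\subset F$ such that:*

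*(a) each $p\in F$ has some $\tilde p\in F'$ with $\|p-\tilde p\|\le r$ and $\|\nu(p)-\nu(\tilde p)\|\le\theta$;*

*(b) the points $\tilde p+t\nu(\tilde p)$, $\tilde p\in F'$, have a tour of length $O(\rho/\theta)$.*

**Proof.** Define $m(p)=2p+\rho\nu(p)$. For two points of $F$, let $v=\tilde p-p$, and let $\Delta\nu$ and $\Delta m$ be the corresponding differences. Adding (2) at the two points gives $v\cdot\Delta\nu\ge-2\sigma-\|v\|^2/\rho$. Hence
$$\|\Delta m\|^2=4\|v\|^2+4\rho\,v\cdot\Delta\nu+\rho^2\|\Delta\nu\|^2\ge\rho^2\|\Delta\nu\|^2-8\sigma\rho .$$
Since $2v=\Delta m-\rho\Delta\nu$, this yields $\|v\|+\rho\|\Delta\nu\|\lesssim\|\Delta m\|+\sqrt{\sigma\rho}$.

The vector $\Delta\nu$ is orthogonal to $\nu(p)+\nu(\tilde p)$, so $|\Delta\nu\cdot\nu_*|\le c\|\Delta\nu\|$. Together with (3), this gives $|\Delta m\cdot\nu_*|\le2\sigma+4c(\|v\|+\rho\|\Delta\nu\|)$. As $c$ is small, the last term can be absorbed:
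$$\|v\|+\rho\|\Delta\nu\|\lesssim\|\Pi\Delta m\|+\sqrt{\sigma\rho}. \tag{4}$$

The points $\Pi m(p)$ lie in a square of side $O(\rho)$. Divide it into squares whose side is a small constant times $\theta\rho$, and partition $F$ accordingly. For $C_1$ large, (4) shows that in each part the diameter is at most $\theta\rho/100$ and ν varies by at most $\theta/100$. Then $\nu'$ varies by at most $3\theta$. Splitting each part into $O(1)$ pieces makes $\nu'$ vary by at most $\theta/100$ too. There are $O(\theta^{-2})$ parts in all.

Fix a part, and let $\xi,\xi'$ be the values of $\nu,\nu'$ at one of its points. For any difference $v$ of two of its points, (2) gives
$$|v\cdot\xi|,\ |v\cdot\xi'|\le\sigma+\tfrac{3}{200}\theta\|v\| .$$
The vectors $\xi+\xi'$ and $\xi-\xi'$ are orthogonal, with norms at least 1 and $\theta/2$ respectively. The component of $v$ in their span therefore has norm at most $6\sigma/\theta+\|v\|/10$. If $e$ is a unit normal to this span, then
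$$\|v\|\le2|v\cdot e|+12\sigma/\theta. \tag{5}$$

Let $F'$ consist of a maximal $r$-separated subset of each part, so that (a) holds. By (5), a slab normal to $e$ of thickness $r$ contains $O(1)$ of the chosen points of the part. The part thus contributes $O(\theta\rho/r)$ points. Visit the shifted points $\tilde p+t\nu(\tilde p)$ in order of $\tilde p\cdot e$. By (5) and $t\theta=r$, this costs $O(\theta\rho)$ per part, and $O(\rho/\theta)$ in total.

To join the parts, pick one point in each and follow a shortest tour of their images under $\Pi m$. By (T1), (4) and $t\le\rho$, this costs $O(\rho/\theta+\theta^{-2}\sqrt{\sigma\rho})=O(\rho/\theta)$. □

**Lemma 2 (A short tour meets many needles).** *Let $U\subset X_g$ be nonempty, and let π be any distribution on plans of length at most $L$, where $L\ge1$. There is a finite $Y\subset X$, with a tour of length $O(L\gamma^{-1/3})$, such that*
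$$\sum_{p\in U}\Pr_{H\sim\pi}[\,Y\text{ serves }(p,H)\,]\gtrsim\frac{|U|}{\log^4(1/\gamma)} .$$

**Proof.** When $q_H(p)=(s,R)$, write $D=\|s-p\|$ and let ν be the direction from $p$ to $s$ (arbitrary if $s=p$). The *type* of $(p,H)$ consists of:

- the power of two σ such that the depth of $p$ lies in $[\sigma,2\sigma)$;
- the power of two ρ such that $\max\{D,\sigma\}\in[\rho,2\rho)$;
- a vector $\nu_*$ within $c$ of ν, taken from a fixed finite net of the sphere.

The label ⊥ is one more type. There are $T=O(\log^2(1/\gamma))$ types.

Draw $H,H_1,H_2$ independently from π, and index the quantities of $H_i$ by $i$. Call $p$ *good* if its three types agree and, unless they are ⊥,
$$D_1\le D,\qquad\|\nu-\nu_1\|\le\|\nu_2-\nu_1\|. \tag{6}$$
The types agree with probability at least $T^{-2}$. At least one of the six orderings of three such plans satisfies (6). So each $p$ is good with probability at least $1/(6T^2)$.

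The set $Y$ will be built from $H_1$ and $H_2$ alone, so that it serves $(p,H)$ for every good $p$. Choosing the best pair $(H_1,H_2)$ then proves the lemma. For type ⊥, include all grid points within $2\varepsilon$ of $\Gamma_1$, which costs $O(L)$ by (T2). Now fix another type. Let $\theta_0=(\sigma/\rho)^{1/3}$, and let $C_2$ be a large constant.

*Case 1: $\rho<C_2\sigma$.* Include one point of $X$ from each grid cube of diameter $\sigma/2$ that meets $X$ within $2\rho$ of $\Gamma_1$. This costs $O(L)$. A good $p$ is within $\sigma/2$ of an included point, and that point lies in its needle.

From now on $\rho\ge C_2\sigma$. Then $D,D_1,D_2\in[\rho,2\rho)$ and $C_1\sqrt{\sigma/\rho}\le\theta_0\le1/4$.

*Case 2: $\|\nu_2-\nu_1\|\le\theta_0$.* Put $t=\rho\theta_0\ge\sigma$. Take every face of every grid cube of side $t$ that comes within $5t$ of $\Gamma_1$. Include a maximal $\sqrt{\sigma t}$-separated subset of its intersection with $X$. Each face has $O(t/\sigma)$ such points. By (T1) and (T2), the cost is $O(L\sqrt{t/\sigma})=O(L/\theta_0)$.

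For a good $p$, consider the segment $\{p+u\nu: D_1-3t\le u\le D_1-t\}$. By (6), it lies on $[p,s]$ at distance at least $t$ from both ends. It also lies within $3t+2\rho\theta_0=5t$ of $s_1\in\Gamma_1$. Its length is $2t>\sqrt3\,t$, so it meets one of the faces. By (1), an included point lies in the needle.

*Case 3: $\theta/2<\|\nu_2-\nu_1\|\le\theta$ for a power of two $\theta\in(\theta_0,1]$.* Consider all $p\in U$ that satisfy this condition and have the given type under both $H_1$ and $H_2$. Labels are deepest balls, so these points have depth less than $2\sigma$ in *every* ball of $H_1$ and $H_2$. For two such points $p,\tilde p$, it follows that $\|s_i(p)-\tilde p\|\ge\|s_i(p)-p\|-\sigma$. Hence both $\nu_1$ and $\nu_2$ satisfy (2).

These points lie within $2\rho$ of $\Gamma_1$, and so in $O(L/\rho)$ cubes of diameter $c\rho$. Apply Lemma 1 in each cube, with its values of $r$ and $t$, and include the points $y=\tilde p+t\nu_1(\tilde p)$. Since $t\le\rho/9$, they belong to $X$ by convexity. The cost is $O(L/\theta)$.

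For a good $p$, part (a) of Lemma 1 and (6) give an included point with $\|y-(p+t\nu)\|\le r+2t\theta=3r$. Since $9r^2/t=\sigma$, inequality (1) puts $y$ in the needle.

Summing over θ, each type costs $O(L(\rho/\sigma)^{1/3})$. The sum over the powers of two $\sigma>\gamma/2$ and $\rho\le3$ is geometric, and equals $O(L\gamma^{-1/3})$. □

**Lemma 3.** *Every call of COVER ends after $O(\log^6(1/\gamma))$ rounds.*

**Proof.** Define the potential
$$\Phi=\max_\pi\sum_{p\in U}\big(1+\operatorname{Ent}(q_H(p))\big),$$
where π ranges over the distributions on $\mathcal H$. There are $O(\gamma^{-4})$ labels, so $1\le\Phi\lesssim|U|\log(1/\gamma)$ while the call continues.

Consider two consecutive rounds, and mark the second with primes. Let $w_p$ and $w_p'$ be the laws of $q_H(p)$ under π and $\pi'$. Let $k_p$ be the $w_p$-probability of the balls refuted by the end of the first round. The law $w'_p$ gives these balls no mass.

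For $0<\eta<1$, put $\bar w_p=(1-\eta)w_p+\eta w_p'$. With KL denoting relative entropy,
$$\operatorname{Ent}(\bar w_p)=(1-\eta)\big[\operatorname{Ent}(w_p)+\mathrm{KL}(w_p\|\bar w_p)\big]+\eta\big[\operatorname{Ent}(w_p')+\mathrm{KL}(w_p'\|\bar w_p)\big].$$
The first divergence is nonnegative. The second is at least $-\log(1-(1-\eta)k_p)\ge(1-\eta)k_p$. Since $\mathcal H'\subset\mathcal H$, optimality of π gives $\sum_U\operatorname{Ent}(\bar w_p)\le\sum_U\operatorname{Ent}(w_p)$. Dividing by η and letting $\eta\to0$,
$$\sum_{p\in U}\operatorname{Ent}(w_p')\le\sum_{p\in U}\big(\operatorname{Ent}(w_p)-k_p\big).$$
Consequently $\Phi-\Phi'\ge|U\setminus U'|+\sum_{p\in U'}k_p$.

If $p\in U'$ and $Y$ serves $(p,H)$, then $q_H(p)$ is refuted, by (N). Lemma 2 now gives
$$\Phi-\Phi'\gtrsim|U|/\log^4(1/\gamma)\gtrsim\Phi/\log^5(1/\gamma).$$
The initial potential is polynomial in $1/\gamma$, and the claim follows. □

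**Theorem 2 (Travel of NEEDLE).** *Let $n=3$. Under Assumptions 1 and 2, the deterministic method NEEDLE stops with a certificate of margin $\varepsilon/2$. Its path has length*
$$O\big(L_\varepsilon(f)\,\varepsilon^{-1/3}\log^7(1/\varepsilon)\big).$$

**Proof.** At all times, every grid point has been sampled or has $B_S\le\ell^+$. Therefore every $x\in X$ satisfies
$$\operatorname{dist}(x,S)\le\gamma\quad\text{or}\quad B_S(x)\le\ell^++\gamma. \tag{7}$$
The stopping test thus guarantees a certificate with margin $\varepsilon/2$.

Next, COVER$(\ell,L)$ succeeds whenever $\ell\ge\ell_0:=f^*-\varepsilon+6\gamma$ and $L\ge3L_\varepsilon$. To see this, take a path of length at most $L_\varepsilon$ whose vertex set $S^\circ$ is a certificate with margin ε. Mark it at the multiples of γ in arc length, and move each mark to a nearest grid point. The resulting path Γ has length at most $3L_\varepsilon$, and each $y\in S^\circ$ is within $2\gamma$ of a vertex.

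At each vertex $s$, let $R$ be $\ell-f(s)$ rounded down to $\gamma\mathbb Z$, and include the ball $(s,R)$ if $R>0$. These balls can never be refuted. A grid point within ε of $S^\circ$ is within $2\varepsilon$ of Γ. Any other grid point $p$ has some $y\in S^\circ$ with $f(y)+\|p-y\|<f^*-\varepsilon$. For the vertex $s$ near $y$,
$$R-\|p-s\|\ge\ell-f(y)-\|p-y\|-5\gamma>\gamma .$$
This is a plan that is never deleted, so the call succeeds.

Suppose that $L\ge3L_\varepsilon$. Then $\ell^-<\ell_0$ throughout the bisection, which ends with $\ell^++\gamma<f^*-\varepsilon+8\gamma<f^*$. Applying (7) to a maximizer gives $f_S^*\ge f^*-\gamma$. Hence $\ell^++\gamma<f_S^*-\varepsilon/2$, and the method stops.

Each value of $L$ uses $O(\log(1/\varepsilon))$ calls. By Lemmas 2 and 3, each call costs $O(L\varepsilon^{-1/3}\log^6(1/\varepsilon))$, including the moves between tours. Summing over the powers of two $L<6L_\varepsilon$ completes the proof. □

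**Remark 1.** Each round of NEEDLE optimizes over exponentially many plans. Theorem 2 bounds the distance traveled, not the computation time.

## 6. Lower bounds

**Theorem 3 (Necessary travel).** *Let $X\subset\mathbb R^3$ be compact and convex, with nonempty interior. The following hold for all sufficiently small ε, with constants that depend only on $X$.*

*(a) For every deterministic method there is a 1-Lipschitz $f$ with $L_\varepsilon(f)=O(\log(1/\varepsilon))$ on which the method travels $\Omega(\varepsilon^{-1/3})$.*

*(b) For every randomized method there is a 1-Lipschitz $f$ with $L_\varepsilon(f)=O(1)$ on which the expected travel is $\Omega(\varepsilon^{-1/4})$.*

The proof uses a torus, because its two sides can be excluded from two short curves: its core circle and its axis. Only an array of points on the torus remains unresolved, and each of them is given hidden balls centered near the axis.

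**Proof.** In this proof, constants may depend on $X$. Rescale so that $X$ contains the ball of radius 12 about the origin.

*Step 1: Construction.* Use cylindrical coordinates, with azimuth φ. Let $b(\varphi)$ be the point of radius 2 and height 0, and let $a(\vartheta)=(0,0,2\tan\vartheta)$. Let $p(\varphi,\vartheta)$ be the point of the segment $[b(\varphi),a(\vartheta)]$ at distance 1 from $b(\varphi)$. With $D=2/\cos\vartheta$,
$$\begin{aligned}\|b(\varphi)-p(\varphi',\vartheta')\|^2&=1+4(2-\cos\vartheta')(1-\cos(\varphi-\varphi')),\\ \|a(\vartheta)-p(\varphi',\vartheta')\|^2&=(D-1)^2+2D(1-\cos(\vartheta-\vartheta')).\end{aligned} \tag{8}$$

Let λ be small, with $2\pi/\lambda$ an integer. Let $P$ consist of the points $p(\varphi_i,\vartheta_j)$, where $\varphi_i,\vartheta_j\in\lambda\mathbb Z$ and $|\vartheta_j|\le1/4$. There are $\Theta(\lambda^{-2})$ of them, at mutual distances $\gtrsim\lambda$. Put $x^*=(0,0,10)$ and $d(y)=\operatorname{dist}(y,P\cup\{x^*\})$.

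Take $\tau=\lambda$ for (a) and $\tau=\lambda^2$ for (b). A constant $A>2$ will be fixed in Step 2, and $A_1$ is a constant much larger than $A$. Choose λ so that
$$A_1\varepsilon\le\tau\lambda^2\le2A_1\varepsilon .$$
Then λ is of order $\varepsilon^{1/3}$ in (a) and $\varepsilon^{1/4}$ in (b).

For $p=p(\varphi_i,\vartheta_j)\in P$ and $\omega\in[-1,1]$, define
$$a_\omega=a(\vartheta_j+\omega\lambda/4),\qquad h=h_{p,\omega}=(1-\tau)a_\omega+\tau p,$$
$$g_{p,\omega}(y)=\|p-h\|+A\varepsilon-\|y-h\|,\qquad E_{p,\omega}=\{y:g_{p,\omega}(y)>\|y-p\|\}.$$
The interval $[-1,1]$ carries the uniform probability measure. For nonempty sets $\Omega_p\subset[-1,1]$, consider the 1-Lipschitz objective
$$f=-\max\Big\{d,\ \sup_{p\in P,\ \omega\in\Omega_p}g_{p,\omega}\Big\}. \tag{9}$$

By (8), $p$ is a nearest point of $P\cup\{x^*\}$ to $a_\omega$. For any other point $p'$ of this set, $\|y-p'\|^2-\|y-p\|^2$ is affine in $y$, so
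$$\|h-p'\|^2-\|h-p\|^2\ge\tau\|p-p'\|^2\gtrsim A_1\varepsilon .$$
For large $A_1$, this gives $g_{p,\omega}(y)\le\|y-p'\|$ for all $y$. Hence $f^*=f(x^*)=0$, and $g_{p,\omega}>d$ exactly on $E_{p,\omega}$. Moreover:

**(C)** For each $p\in P$, every certificate for (9) has a sample in $E_{p,\omega}$ for some $\omega\in\Omega_p$.

Indeed, a sample within ε of $p$ lies in all the $E_{p,\omega}$. If there is no such sample, some sample has $-f(y)>\|y-p\|$, and only the functions $g_{p,\omega}$ can achieve this.

*Step 2: The informed robot.* It will be shown that a fixed path of length $O(1)$, plus one sample $h_{p,\omega}$ with $\omega\in\Omega_p$ for each $p$, gives a certificate with margin ε.

Sample $x^*$ and its six neighbors at unit distance along the coordinate directions. Since $f\le-d$, these give $B_S(x)\le-\|x-x^*\|/4$ whenever $\|x-x^*\|\le1/2$. Add an ε-net of the ball of radius $4\varepsilon$ about $x^*$, and a $(1/40)$-net of $X$. These $O(1)$ samples settle every point at distance at least $1/10$ from $P$. Finally, sample the circle $b$ and the segment $\{a(\vartheta):|\vartheta|\le1/2\}$ at spacing ε.

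Let $x$ be within $1/10$ of $P$, and suppose that these samples leave $B_S(x)\ge-\varepsilon$. Then
$$d(y)-\|x-y\|\le3\varepsilon\quad\text{for all }y\text{ on the circle or the segment.} \tag{10}$$
The point $x$ lies on some segment $[b(\varphi),a(\vartheta)]$, of length $D$, with $|\vartheta|\le1/2$. Adding (10) at its two ends gives
$$[d(b(\varphi))-1]+[d(a(\vartheta))-(D-1)]\le6\varepsilon .$$
By (8), both brackets are nonnegative, and $\varphi,\vartheta$ are within $O(\sqrt\varepsilon)$ of some $\varphi_i,\vartheta_j$. Also, (10) puts $x$ within $3\varepsilon$ of $p(\varphi,\vartheta)$. So $v=x-p$ has norm $O(\sqrt\varepsilon)$, where $p=p(\varphi_i,\vartheta_j)$.

Let ω be the value chosen for $p$. For $y\in\{b(\varphi_i),a_{-\omega}\}$ one has $d(y)=\|y-p\|$, and (10) gives $v\cdot(y-p)\lesssim\varepsilon$. The point $a_0$ is a convex combination of $a_\omega$ and $a_{-\omega}$ with weights in $[1/3,2/3]$. The vector $a_0-p$ is a bounded negative multiple of $b(\varphi_i)-p$. Hence $p-a_\omega$ is a combination of $b(\varphi_i)-p$ and $a_{-\omega}-p$ with bounded nonnegative coefficients.

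It follows that $v\cdot(p-h)\lesssim\varepsilon$, and so $\|x-h\|\le\|p-h\|+C\varepsilon$, with $C$ independent of $A$ and $A_1$. Fix $A>C+2$. The sample at $h$ then gives $B_S(x)<-\varepsilon$, as required.

*Step 3: A short path meets few needles.* For a path of length Λ, let $\mu_p$ be the measure of the ω for which $E_{p,\omega}$ contains a sample. The claim is that needles of different points of $P$ are disjoint, and that
$$\sum_{p\in P}\mu_p\lesssim1+\Lambda/\lambda. \tag{11}$$

Let $u(\cdot)$ denote distance from the axis, and let κ be a small constant. Take $y\in E_{p,\omega}$, and let $x$ be its nearest point on $[h,p]$. The definition of the needle gives $\|y-x\|^2\le A\varepsilon(2\|x-h\|+A\varepsilon)$. Both τ and $\|x-h\|$ are $O(u(x))$. For $A_1$ large, therefore,
$$\|y-x\|^2\lesssim(A/A_1)\lambda^2u(x)^2,\qquad\text{and so}\qquad\|y-x\|\le\kappa\lambda u(y).$$

The azimuth of $x$ is $\varphi_i$. Its elevation angle, seen from the core circle in its meridian half-plane, is within $\lambda/4$ of $\vartheta_j$. A displacement of size $O(\kappa\lambda u(y))$ changes both angles by $O(\kappa\lambda)$. Consequently, the ball of radius $\kappa\lambda u(y)$ about $y$ meets needles of $p$ only. This proves disjointness.

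Moreover, the $\omega'$ for which this ball meets $E_{p,\omega'}$ have measure $O(u(y))$. This is trivial if $u(y)>1/2$. Otherwise $y$ is at distance at least $1/2$ from $p$. The segments $[p,a_\omega]$ and $[p,a_{\omega'}]$ both pass within $O(\lambda u(y))$ of $y$. Their angle at $p$ is of order $\lambda|\omega-\omega'|$, so $|\omega-\omega'|\lesssim u(y)$.

Now start at the first sample $y$ that lies in a needle, cut off the next stretch of the path of length $\kappa\lambda u(y)$, and repeat on the remainder. Each stretch adds $O(u(y))$ to $\sum_p\mu_p$, and only the last can be incomplete. This proves (11).

*Step 4: Proof of (a).* Start with $\Omega_p=[-1,1]$ for all $p$, and call all points *open*. When a sample lies in needles of an open point $p$, delete the corresponding ω from $\Omega_p$, unless this would bring its measure below $1/2$. In that case leave $\Omega_p$ as it is, and close $p$ permanently. Answer each sample by (9), with the supremum restricted to closed points.

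Define $f$ by (9), with the limiting sets $\Omega_p$, all of measure at least $1/2$. If $p$ was still open when a sample was answered, its surviving functions $g_{p,\omega}$ are at most $d$ at that sample. So $f$ agrees with all the answers. By (C), the method can stop only when every $p$ is closed, and then every $\mu_p>1/2$. By (11), $\Lambda\gtrsim1/\lambda$.

It remains to bound $L_\varepsilon(f)$. With positive probability, a random list of $\lceil\log_2|P|\rceil+1$ values of ω meets every $\Omega_p$. Fix such a list. For given ω and $\vartheta_j$, the points $h_{p,\omega}$ lie on a circle of radius $O(\tau)$ about the axis. There are $O(1/\lambda)$ values of $\vartheta_j$, and $\tau=\lambda$. Visiting all these circles from the axis thus costs $O(\log(1/\varepsilon))$, and Step 2 applies.

*Step 5: Proof of (b).* Take $\Omega_p=\{\omega_p\}$, with the $\omega_p$ independent and uniform. Each $h_{p,\omega_p}$ is within $O(\tau)$ of the axis, and $|P|\tau=O(1)$. By Step 2, $L_\varepsilon(f)=O(1)$ for every outcome.

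Fix the random choices of the method. Until a sample hits $E_{p,\omega_p}$, the conditional law of $\omega_p$ is uniform on the values not yet tested. A sample that raises $\mu_p$ by Δ, to a value at most $1/2$, is therefore the first hit with conditional probability at most $2\Delta$. By (C), a hit must occur. For the final value of $\mu_p$, this gives
$$1\le2\,\mathbb E\mu_p+\Pr[\mu_p>1/2]\le4\,\mathbb E\mu_p .$$
Then (11) yields $\mathbb E\Lambda\gtrsim1/\lambda$. After averaging over the choices of the method, some fixed $f$ attains this bound. □

## 7. Conclusions

This paper bounded the distance needed to reach and certify all global maxima on a convex region, under Lipschitz continuity alone. In the plane, not knowing the objective costs at most a logarithmic factor. In three dimensions, against an informed robot with margin ε, the optimal deterministic factor is $\varepsilon^{-1/3}$ up to logarithms, on every convex body.

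Three questions are left open. The optimal randomized exponent in three dimensions is only shown to lie between 1/4 and 1/3. The planar logarithm is not shown to be necessary. Finally, no efficient implementation of NEEDLE is given.

## References

[1] T. Sântejudean, Ş. Ungur, R. Herzal, I.-C. Morărescu, V.S. Varma, L. Buşoniu, Globally convergent path-aware optimization with mobile robots, Nonlinear Anal. Hybrid Syst. 55 (2025) 101546.

[2] S.A. Piyavskii, An algorithm for finding the absolute extremum of a function, USSR Comput. Math. Math. Phys. 12 (4) (1972) 57–67.

[3] B.O. Shubert, A sequential method seeking the global maximum of a function, SIAM J. Numer. Anal. 9 (3) (1972) 379–388.

[4] P. Hansen, B. Jaumard, S.-H. Lu, On the number of iterations of Piyavskii's global optimization algorithm, Math. Oper. Res. 16 (2) (1991) 334–350.

[5] R. Munos, From bandits to Monte-Carlo tree search: The optimistic principle applied to optimization and planning, Found. Trends Mach. Learn. 7 (1) (2014) 1–129.

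[6] F. Bachoc, T. Cesari, S. Gerchinovitz, Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, 2021, arXiv:2102.01977.

[7] R. Zhao, The instance-dependent price of certified Lipschitz optimization, 2026, arXiv:2612.00986.

[8] C. Bouttier, T. Cesari, M. Ducoffe, S. Gerchinovitz, Regret analysis of the Piyavskii–Shubert algorithm for global Lipschitz optimization, 2020, arXiv:2002.02390.

[9] T. Koren, R. Livni, Y. Mansour, Multi-armed bandits with metric movement costs, Adv. Neural Inf. Process. Syst. 30 (2017).

[10] Q. Chen, R. Al Kontar, The traveling bandit: A framework for Bayesian optimization with movement costs, 2024, arXiv:2410.14533.

[11] S. Borst, D. Dadush, S. Huiberts, D. Kashaev, A nearly optimal randomized algorithm for explorable heap selection, 2022, arXiv:2210.05982.

[12] D. Russo, B. Van Roy, An information-theoretic analysis of Thompson sampling, J. Mach. Learn. Res. 17 (68) (2016) 1–30.

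[13] I. Csiszár, I-divergence geometry of probability distributions and minimization problems, Ann. Probab. 3 (1) (1975) 146–158.

[14] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

[15] L. Zajíček, On the differentiation of convex functions in finite and infinite dimensional spaces, Czechoslovak Math. J. 29 (1979) 340–348.

[16] L. Few, The shortest path and the shortest road through n points, Mathematika 2 (1955) 141–144.
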